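# Statistical-Computational Trade-offs for Kernel Estimation of the χ²-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how many kernel evaluations are needed to estimate the $\lambda$-regularized kernel $\chi^2$-divergence. We take the worst case over kernels bounded by one and pairs of distributions with divergence at most one, and we consider estimators that see the samples only through kernel values. For small $\lambda$ and $\epsilon$, accuracy $\epsilon$ requires $\Theta(\lambda^{-1}\epsilon^{-2})$ samples and $\widetilde\Theta(\lambda^{-2}+\lambda^{-1}\epsilon^{-2})$ evaluations. If the evaluated pairs are fixed in advance, the number of evaluations rises to $\widetilde\Theta(\lambda^{-2}\epsilon^{-2})$. In particular, with $n\ge1/\lambda$ samples the minimax rate is attained in $\widetilde O(n+\lambda^{-2})$ time, while even a small constant error requires $\widetilde\Omega(\lambda^{-2})$ evaluations. The lower bounds hold for the Gaussian kernel in dimension at most $1/\lambda$, with density ratios in $[1/2,3/2]$.

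## 1 Introduction

Wang, Tay and Chen [1] estimate the total variation distance and the $\chi^2$-divergence with witness functions from a reproducing kernel Hilbert space (RKHS). Their proxy for the $\chi^2$-divergence is

$$D=\langle\mu_{\mathbb P}-\mu_{\mathbb Q},(\Psi+\lambda I)^{-1}(\mu_{\mathbb P}-\mu_{\mathbb Q})\rangle,\tag{1}$$

where $\mu_{\mathbb P},\mu_{\mathbb Q}$ are mean embeddings and $\Psi$ is the second-moment operator of $\mathbb Q$. Their plug-in estimator uses order $n^2$ kernel values and inverts an $n\times n$ matrix. They state a worst-case error of order $\lambda^{-2}n^{-1/2}$, and they close by leaving the statistical-computational trade-offs open.

**Motivation.** The total variation objective in [1] has a linear-time estimate, whereas the inverse in (1) is the computational bottleneck. Since $\lambda$ must be small for $D$ to approximate $\chi^2(\mathbb P,\mathbb Q)$, the question is how much this inverse has to cost as $\lambda\to0$.

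**Our approach.** For the upper bound, we never compute the optimal witness accurately. We compute rough, nearly unbiased witnesses and pair them, so that only the inner product of two independent errors remains. The main obstacle is the variance caused by rare points at which a witness is large. An online predictor with a mistake bound learns to find these points cheaply. For the main lower bound, we hide one sign along a chain of orthogonal maps inside the Gram matrix. The sign changes $D$ by a constant, but it has almost no effect on the likelihood of a short sequence of kernel values.

**Related works.** The quantity (1) is a variant of the kernel Fisher discriminant ratio [2] and of the spectrally regularized discrepancy [3]. Up to a factor $1+\lambda$, it is the de-regularized maximum mean discrepancy of [4].

The closest algorithms for arbitrary kernels are Nyström methods [5, 6]. They use about $n\,d_{\rm eff}$ evaluations, where the effective dimension $d_{\rm eff}$ can be of order $1/\lambda$. This is optimal for approximating the *minimizer* of kernel ridge regression [7], and [8] gives lower bounds for learning a predictor. Nearly quadratic lower bounds for *sampling* from the solution of a linear system appear in [9], which expressly leaves aside scalar quantities such as quadratic forms. None of these results determines the cost of the single number (1).

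Several of our tools are borrowed. Lemma 1 is a second-moment version of Compress [10], with halving performed by the self-balancing walk [11]. Preconditioning with a subsample follows [6]. The mistake bound is the classical perceptron argument, and pairing two witnesses is the familiar doubly robust correction. The chain in the lower bound is modeled on iterated Forrelation [12, 13] and on the encoding of circuits as linear systems [14]. The gap in [13] decays exponentially with the length of the chain. We need a constant gap at logarithmic length, so we give a different construction and analysis, using Gaussian linearization as in [15].

**Contributions.** For kernels bounded by one, $D\le1$, and small $\lambda$ and $\epsilon$, we obtain the following worst-case costs of accuracy $\epsilon$.

| Resource | Necessary and sufficient |
|---|---|
| Samples | $\Theta(\lambda^{-1}\epsilon^{-2})$ |
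| Kernel evaluations | $\widetilde\Theta(\lambda^{-2}+\lambda^{-1}\epsilon^{-2})$ |
| Non-adaptive kernel evaluations | $\widetilde\Theta(\lambda^{-2}\epsilon^{-2})$ |

One estimator attains the first two rows simultaneously. For example, at $\lambda=n^{-1/2}$ it reaches the minimax rate in $\widetilde O(n)$ time, whereas every non-adaptive method needs $\Omega(n^{3/2})$ evaluations.

Section 2 fixes the setting, Section 3 constructs the estimator, and Section 4 states the lower bounds. The proofs are in the appendices.

**Notations.** We write $\Lambda=1/\lambda$ and $\mathbb Q\varphi=\int\varphi\,d\mathbb Q$. The letters $C,c$ denote positive universal constants that may change between occurrences. A tilde on $O,\Omega,\Theta$ hides a fixed power of $\log n$ or $\log(\Lambda/\epsilon)$. For a positive operator $B$, we put $\|f\|_B^2=\langle f,Bf\rangle$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. The entrywise product of matrices is $\circ$.

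## 2 Preliminaries

### 2.1 Regularized Divergence

**Assumption 1.** The kernel $k$ is continuous on a compact space $\Omega$, and $k(x,x)\le1$.

The kernel is fixed. It may, for instance, be a composition kernel learned from separate data. Let $\Phi(x)=k(x,\cdot)$, and set

$$\mu=\mathbb P\Phi-\mathbb Q\Phi,\qquad \Psi=\mathbb Q(\Phi\otimes\Phi),\qquad A=\Psi+\lambda I,\qquad h=A^{-1}\mu .$$

Then $D=\langle\mu,h\rangle=\|h\|_A^2\le\chi^2(\mathbb P,\mathbb Q)$. Every $f$ in the RKHS satisfies

$$\mathbb Qf^2\le\|f\|_A^2,\qquad \|f\|_\infty^2\le\|f\|^2\le\Lambda\|f\|_A^2.\tag{2}$$

### 2.2 Cost Model

There are $n$ independent samples from each of $\mathbb P$ and $\mathbb Q$. A randomized estimator knows $\lambda$ and $k$, and knows which distribution each sample came from. It accesses the samples only by evaluating $k$ on at most $T$ pairs of them. Each pair may depend on earlier answers. If the pairs are chosen independently of the data, the estimator is *non-adaptive*. Block estimators, incomplete U-statistics and uniform Nyström methods are of this kind.

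Running time counts kernel evaluations, exact arithmetic operations and uniform random draws.

## 3 Empirical Estimation

Throughout this section, Assumption 1 holds and $2\le\Lambda\le n$.

### 3.1 The Plug-in Estimator

Let $\widehat D$ be (1) evaluated at the empirical measures. This is the estimator of [1].

**Proposition 1.** $\mathbb E|\widehat D-D|\le C(1+D)/\sqrt{n\lambda}$.

The proof is in Appendix A.

It therefore suffices to compute $\widehat D$ to this accuracy. **In Sections 3.2 and 3.3 and Appendices C and D, we condition on the data, and $\mathbb P,\mathbb Q,\mu,\Psi,A,h,D$ refer to the empirical measures.** Fresh draws are obtained by resampling, and we work in the span of the $2n$ sample features. Let $R$ be the least power of two exceeding $C_0\Lambda\log n$, where $C_0$ is a large universal constant.

### 3.2 Two Sampling Procedures

**Lemma 1.** Let $U$ be a random combination of at most two features, with $\|U\|\le1$, and let $s$ be a power of two. From $s^2$ independent copies of $U$, one can select $s$ in time $O(s^2\log 2s)$ so that their average has mean $\mathbb EU$ and covariance $V_s$ satisfying

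$$\|V_s\|_{\rm op}\le C s^{-2}\log^2 2s,\qquad \operatorname{Tr}V_s\le Cs^{-1}\log 2s .$$

The proof is in Appendix B. Take $s=R$ and $U=(\Phi(X)-\Phi(Y))/2$, with $X\sim\mathbb P$ and $Y\sim\mathbb Q$. Twice the resulting average is an unbiased estimate of $\mu$, which we call a *thinned mean*.

For an expansion $v=\sum_{i\le m}\alpha_i\Phi(z_i)$ over sample points, call $\nu>0$ *admissible* if $\nu\ge\|v\|_A$ and $\nu\ge\lambda\|\alpha\|_1$. An ordinary average of $R$ draws estimates $\mathbb Qv^2$ with a variance that can be of order $\Lambda\nu^4/R$. The next lemma removes the factor $\Lambda$ at almost no extra cost.

**Lemma 2.** Given an expansion $v$ with $m$ terms, an admissible $\nu$, and $\delta\in(0,1/2)$, there is a procedure that coincides, with probability at least $1-\delta$, with an idealized procedure having the following properties. It outputs a random measure $\widetilde{\mathbb Q}$ in expected time $\widetilde O(R(R+m)\log(1/\delta))$. The number of atoms has second moment $O(R^2)$. There is a deterministic function $\omega$ such that, for every $\varphi$,

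$$\mathbb E\,\widetilde{\mathbb Q}\varphi=\mathbb Q\varphi,\qquad \operatorname{var}(\widetilde{\mathbb Q}\varphi)\le\mathbb Q(\omega\varphi^2),\qquad 0\le\omega\le\frac1R,\qquad \mathbb Q(\omega v^4)\le\frac{C\nu^4}{R}.$$

The proof is in Appendix C.

### 3.3 The Estimator

Draw $Z_1,\dots,Z_R\sim\mathbb Q$ once, and put

$$\Psi_0=\frac1R\sum_i\Phi(Z_i)\otimes\Phi(Z_i),\qquad M=\Psi_0+\lambda I .$$

To an expansion $v$, attach the computable number $\nu(v)=1+2\|v\|_M+\lambda\|\alpha\|_1$.

A *run* starts at $v_0=0$ and makes $t_*=\lceil\log_2n\rceil$ steps. At step $t$, draw a thinned mean $\widetilde\mu_t$. Independently, draw the measure $\widetilde{\mathbb Q}_t$ of Lemma 2 for $v_t$ and $\nu(v_t)$. Set

$$f_t=\widetilde\mu_t-\widetilde{\mathbb Q}_t(v_t\Phi)+\Psi_0v_t,\qquad v_{t+1}=M^{-1}f_t+\zeta_t.\tag{3}$$

Here $\zeta_t$, with $\|\zeta_t\|_A\le1/n$, is the error of the linear solver specified in Appendix D.

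Take two independent runs, with outputs $v,v'$ and attached numbers $\nu,\nu'$. Apply Lemma 2 to $w_\pm=v/\nu\pm v'/\nu'$, with parameter $2$, to obtain $\widetilde{\mathbb Q}_\pm$. With a fresh thinned mean $\widetilde\mu$, form

$$\Delta=\langle\widetilde\mu,v+v'\rangle-\lambda\langle v,v'\rangle-\frac{\nu\nu'}4\left(\widetilde{\mathbb Q}_+w_+^2-\widetilde{\mathbb Q}_-w_-^2\right).\tag{4}$$

The estimate $\widetilde D$ is the average of $\lceil n\lambda^2\rceil$ copies of $\Delta$, independent given $M$.

### 3.4 Statistical Analysis

Here $D$ is again the population value.

**Theorem 1.** Suppose Assumption 1 holds and $2\le1/\lambda\le n$.

(a) The estimator above, stopped at a deterministic time limit of $\widetilde O(n+\lambda^{-2})$, satisfies for all $\mathbb P,\mathbb Q$, with probability at least $0.9$,

$$|\widetilde D-D|\le\frac{C(1+D)}{\sqrt{n\lambda}}.$$

(b) A non-adaptive estimator has the same guarantee with $\widetilde O(n/\lambda)$ kernel evaluations.

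The proof is in Appendix D.

## 4 Lower Bounds

Let $\mathcal G$ be the class of instances in which $\Omega$ is the centered ball of radius $2$ in a Euclidean space of dimension at most $1/\lambda$, the kernel is $k(x,y)=e^{-\|x-y\|^2/2}$, and $\frac12\le d\mathbb P/d\mathbb Q\le\frac32$. The kernel is universal, and $D\le1/4$ on $\mathcal G$.

**Theorem 2.** There are universal constants $c,\lambda_0,\epsilon_0>0$ with the following property. Let $\lambda\le\lambda_0$ and $\epsilon\le\epsilon_0$. Suppose an estimator in the model of Section 2.2 has error at most $\epsilon$, with probability at least $2/3$, on every instance in $\mathcal G$. Then:

(a) $\min(n,T)\ge c\lambda^{-1}\epsilon^{-2}$.

(b) If the estimator is non-adaptive, $T\ge c\lambda^{-2}\epsilon^{-2}$.

(c) Whatever the sample size, $T\ge c\lambda^{-2}/\log^{17}(1/\lambda)$.

Parts (a) and (b) already hold in dimension three and are proved in Appendix E. Part (c) is proved in Appendix F.

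Taking $n=\lceil C\lambda^{-1}\epsilon^{-2}\rceil$ in Theorem 1 gives the table in Section 1. Taking $\epsilon$ of order $(n\lambda)^{-1/2}$ in Theorem 2 gives the following threshold.

**Corollary 1.** Let $\lambda=n^{-\beta}$ with fixed $0<\beta<1$, and consider the instances satisfying Assumption 1 and $D\le1$. In the model of Section 2.2, the minimax error at confidence $2/3$ has order $n^{-(1-\beta)/2}$. Attaining this order costs $n^{\max(1,2\beta)+o(1)}$ evaluations, and $n^{1+\beta+o(1)}$ non-adaptive evaluations. If $\beta>1/2$, no estimator with $\widetilde O(n)$ evaluations is uniformly consistent.

## 5 Conclusion

In the worst case, the inverse in (1) costs about $\lambda^{-2}$ kernel evaluations. Once this amount is spent, further accuracy costs only polylogarithmic time per sample. This settles the worst-case trade-off for the $\chi^2$ estimator of [1], up to logarithms, in the kernel-evaluation model.

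We have not optimized the logarithms or studied the cost of learning the kernel. The lower bounds do not apply to methods that read the coordinates of the samples.

## Appendix A. Proof of Proposition 1

Let hats denote empirical versions, and put $r=\widehat\mu-\widehat Ah$. Expanding $\widehat\mu=r+\widehat Ah$ gives

$$\widehat D=\big[2\langle\widehat\mu,h\rangle-\langle h,\widehat Ah\rangle\big]+\langle r,\widehat A^{-1}r\rangle .$$

The bracket has mean $D$. By (2), its variance is at most

$$\frac{4\mathbb Ph^2+\mathbb Q(2h+h^2)^2}{n}\le\frac{4\Lambda D+8D+2\Lambda D^2}{n}.$$

The vector $r$ is centered, so $\mathbb E\|r\|^2\le(1+\mathbb Q(1+h)^2)/n\le(3+2D)/n$. The last term in $\widehat D$ lies in $[0,\Lambda\|r\|^2]$. Since $\Lambda\le n$, the claim follows. ∎

## Appendix B. Proof of Lemma 1

**Step 1: halving.** Given $w_1,\dots,w_{2s}$ in the unit ball, let $u_i=(w_{2i-1}-w_{2i})/2$ and $\kappa=6\log2s$. Choose signs $\varepsilon_i$ sequentially, and write $S_i=\sum_{j\le i}\varepsilon_ju_j$. The conditional mean $m_i$ of $\varepsilon_i$ is $-\langle S_{i-1},u_i\rangle/\kappa$, clipped to $[-1,1]$. Keep $w_{2i-1}$ if $\varepsilon_i=1$, and keep $w_{2i}$ otherwise. This takes time $O(s^2)$ and changes the average by $S_s/s$, which is centered by symmetry.

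Define $S'_0=0$ and $S'_i=(I-u_i\otimes u_i/\kappa)S'_{i-1}+(\varepsilon_i-m_i)u_i$. We have

$$\|(I-u_i\otimes u_i/\kappa)f\|^2\le\|f\|^2-\langle f,u_i\rangle^2/\kappa .$$

Hoeffding's lemma and induction therefore give $\mathbb Ee^{\langle f,S'_i\rangle}\le e^{\kappa\|f\|^2/2}$ for all $f$.

The sequences $S$ and $S'$ coincide unless $|\langle S'_{i-1},u_i\rangle|>\kappa$ for some $i$. This has probability at most $2se^{-\kappa/2}\le s^{-2}$. As $\|S_s\|\le s$, the covariance of $S_s$ has norm at most $\kappa+1$. Its rank is at most $s$, so its trace is at most $s(\kappa+1)$.

**Step 2: recursion.** For $s=1$, return one copy of $U$. Otherwise, concatenate four independent outputs of size $s/2$ and halve. The total time is $O(s^2\log2s)$. Since $V_s=V_{s/2}/4+s^{-2}\mathbb E[S_s\otimes S_s]$,

$$s^2\|V_s\|_{\rm op}\le(s/2)^2\|V_{s/2}\|_{\rm op}+\kappa+1,\qquad s\operatorname{Tr}V_s\le\tfrac12(s/2)\operatorname{Tr}V_{s/2}+\kappa+1 .$$

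Iterating proves the lemma. ∎

## Appendix C. Proof of Lemma 2

Scale so that $\nu=1$. Then $\|v\|^2\le\Lambda$, $\|\alpha\|_1\le\Lambda$ and $\mathbb Qv^2\le1$. Partition the support of $\mathbb Q$ into $B_1=\{|v|<2\}$ and the sets $B_a=\{a\le|v|<2a\}$, for $a=2,4,\dots$ with $a\le\sqrt\Lambda$. Then

$$\sum_aa^2\mathbb Q(B_a)\le2.\tag{5}$$

For $B_1$, draw $R$ points, evaluate $v$ at each, and give mass $1/R$ to those in $B_1$. Set $\omega=1/R$ on $B_1$. Each level $a\ge2$ is treated independently as follows.

**Step 1: a screen.** Apply Lemma 1 to $U=\operatorname{sign}(\alpha_i)\Phi(z_i)$, where $i$ is drawn with probability $|\alpha_i|/\|\alpha\|_1$, and multiply the result by $\|\alpha\|_1$. (If $\alpha=0$, use the zero function.) With $s$ a large multiple of $\Lambda\log n/a$, this estimates each $v(y)$ without bias and with variance at most $a^2/100$.

Let $F_a$ be the pointwise median of $O(\log(n/\delta))$ independent such functions. By the Chebyshev and Hoeffding inequalities and a union bound, with probability at least $1-\delta$,

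$$|F_a(y)-v(y)|\le a/4\quad\text{for all levels }a\text{ and all }y\in\operatorname{supp}\mathbb Q.\tag{6}$$

The idealized procedure draws the screens conditionally on (6). Apart from the factor $\log(1/\delta)$, constructing $F_a$ costs $\widetilde O(\Lambda^2+m)$, and evaluating it costs $\widetilde O(\Lambda/a)$.

**Step 2: an online predictor.** Start with $g=0$ and repeat the following $N_a=Ra^2$ times.

1. Draw $Y\sim\mathbb Q$ and compute $g(Y)$.
2. If $|g(Y)|\ge a/2$, set $\pi=1$ and evaluate $v(Y)$.
3. Otherwise set $\pi=1/a$. With probability $\pi$, compute $F_a(Y)$, and then evaluate $v(Y)$ if $|F_a(Y)|\ge a/2$.
4. If $v(Y)$ was evaluated and $Y\in B_a$, add mass $1/(N_a\pi)$ at $Y$.
5. If $v(Y)$ was evaluated and $\theta=v(Y)-g(Y)$ satisfies $|\theta|\ge a/4$, replace $g$ by $g+\theta\Phi(Y)$.

An update decreases $\|v-g\|^2$ by $\theta^2(2-k(Y,Y))\ge a^2/16$. Hence there are at most $16\Lambda/a^2$ updates.

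**Step 3: cost.** All evaluations of $g$ together cost $O(N_a\Lambda/a^2)=O(R\Lambda)$. The screen is evaluated at most $N_a/a$ times in expectation, at total cost $\widetilde O(R\Lambda\log(1/\delta))$.

In expectation, at most $16R$ draws have $|v(Y)|\ge a/4$. By (6), any other draw at which $v$ is evaluated has $|g(Y)|\ge a/2$, and so triggers an update. Thus $v$ is evaluated $O(R)$ times in expectation.

Over all levels, the number of atoms is at most the number of draws that fall in the set $B_a$ of their own level. This is a sum of independent indicators, with mean at most $2R$ by (5). Its second moment is $O(R^2)$.

**Step 4: variance.** Let $\pi_i(y)$ be the value that $\pi$ would take if the $i$th draw were $y$. It is determined by the past. By (6), every point of $B_a$ passes the screen, so it is kept with probability exactly $\pi_i(y)$. The $i$th contribution to $\widetilde{\mathbb Q}\varphi$ therefore has conditional mean $\mathbb Q(\varphi1_{B_a})/N_a$. This proves unbiasedness. Orthogonality of martingale differences gives the variance bound, with

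$$\omega(y)=N_a^{-2}\sum_{i\le N_a}\mathbb E\frac1{\pi_i(y)}\le\frac a{N_a}\le\frac1R\qquad(y\in B_a).$$

Moreover, $\mathbb Q(\omega1_{B_a})$ is the expected sum of the squares of the masses added at level $a$. Every point kept with $\pi=1/a$ has $|v|\ge a$ and $|g|<a/2$, so it triggers an update. Consequently,

$$\mathbb Q(\omega1_{B_a})\le N_a^{-2}\Big(N_a\mathbb Q(B_a)+a^2\cdot\frac{16\Lambda}{a^2}\Big),\qquad \mathbb Q(\omega v^41_{B_a})\le\frac{16a^2\mathbb Q(B_a)}R+\frac{256\Lambda}{R^2}.$$

The second bound also holds for $a=1$. Sum over the $O(\log n)$ levels, using (5) and $R\ge C_0\Lambda\log n$. ∎

## Appendix D. Proof of Theorem 1

**Step 1: preconditioning.** The matrix Chernoff bound [16] states the following. An average of $R$ independent positive semidefinite $p\times p$ matrices, each with mean $I$ and norm at most $b$, has its spectrum in $[2/3,4/3]$ except with probability $2pe^{-R/(27b)}$.

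Apply it to $A^{-1/2}(\Phi(Z_i)\otimes\Phi(Z_i)+\lambda I)A^{-1/2}$, with $p\le2n$ and $b=\Lambda+1$. With probability at least $0.99$, we get $\frac23A\preceq M\preceq\frac43A$. Fix such an $M$. Then $\nu(v)$ is admissible, and $N=A^{1/2}M^{-1}A^{1/2}$ satisfies

$$\|N\|_{\rm op}\le3/2,\qquad\|I-N\|_{\rm op}\le1/2 .$$

Lemma 2 is called $O(n\log n)$ times. Choose $\delta$ so that all calls coincide with their idealized versions with probability at least $0.99$. We analyze the idealized versions.

**Step 2: the linear solver.** With $K_0=(k(Z_i,Z_j))_{i,j}$,

$$M^{-1}f=\Lambda\Big(f-\frac1R\sum_ix_i\Phi(Z_i)\Big),\qquad(K_0/R+\lambda I)x=(f(Z_i))_i,\tag{7}$$

and the solution is $x_i=(M^{-1}f)(Z_i)$.

For a positive definite system with matrix $B$, randomized coordinate descent contracts the expected squared $B$-norm of the error by $1-\lambda_{\min}(B)/\operatorname{Tr}B$ per step [17]. Here $\operatorname{Tr}B/\lambda_{\min}(B)\le2R$, and a step costs $O(R)$. Stop when the residual has norm at most $\lambda^2/n$. The error in $x$ is then at most $\lambda/n$, so substituting into (7) gives $\|\zeta_t\|_A\le1/n$. The expected time is $O(R^2\log(n(2+\|f_t\|)))$.

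**Step 3: stability.** Put

$$e_t=v_t-h,\qquad \xi_t=\widetilde\mu_t-\mu-(\widetilde{\mathbb Q}_t-\mathbb Q)(v_t\Phi).$$

The vector $\xi_t$ is centered given the past, and $f_t=Mv_t-Ae_t+\xi_t$. Define

$$z_0=-A^{1/2}h,\qquad z_{t+1}=(I-N)z_t+NA^{-1/2}\xi_t .$$

By (3), $\|A^{1/2}e_t-z_t\|\le2/n$ for all $t$. Also $\|\mathbb Ez_{t_*}\|\le\sqrt D/n$.

Let $\psi=A^{-1/2}\Phi$, so that $\|\psi\|^2\le\Lambda$ and $\mathbb Q(\psi\otimes\psi)\preceq I$. By Lemmas 1 and 2, the conditional covariance $\Sigma_t$ of $A^{-1/2}\xi_t$ satisfies

$$\Sigma_t\preceq4A^{-1/2}V_RA^{-1/2}+\mathbb Q(\omega v_t^2\,\psi\otimes\psi).\tag{8}$$

Hence $\operatorname{Tr}\Sigma_t\le C+(\Lambda/R)\|v_t\|_A^2$. We have $\|v_t\|_A^2\le3(D+\|z_t\|^2+1)$ and $\Lambda/R\le1/27$, so

$$\mathbb E\|z_{t+1}\|^2\le\tfrac14\mathbb E\|z_t\|^2+\tfrac94\mathbb E\operatorname{Tr}\Sigma_t\le\tfrac12\mathbb E\|z_t\|^2+C(1+D).$$

By (3) and (7), the coefficients $\alpha$ of $v_{t+1}$ obey

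$$\lambda\|\alpha\|_1\le3+\widetilde{\mathbb Q}_t|v_t|+\|v_t\|_M+\|M^{-1}f_t\|_M .$$

The conditional second moment of $\widetilde{\mathbb Q}_t|v_t|$ is at most $2\|v_t\|_A^2$, and $M^{-1}f_t=v_{t+1}-\zeta_t$. Together, these bounds give

$$\mathbb E\|z_t\|^2+\mathbb E\nu(v_t)^2\le C(1+D)\quad\text{for all }t.\tag{9}$$

**Step 4: a Hilbert–Schmidt bound.** The first term in (8) has squared Hilbert–Schmidt norm at most $16\Lambda^2\|V_R\|_{\rm op}\operatorname{Tr}V_R\le C/\Lambda$. For the second, put $u=\omega v_t^2$ and use $2u(y)u(y')\le u(y)^2+u(y')^2$. Its squared norm is

$$\iint u(y)u(y')\langle\psi(y),\psi(y')\rangle^2\,d\mathbb Q\,d\mathbb Q\le\Lambda\,\mathbb Q(\omega^2v_t^4)\le\frac{C\Lambda\,\nu(v_t)^4}{R^2}.$$

The Hilbert–Schmidt norm is monotone on positive operators, so $\|\Sigma_t\|_{\rm HS}\le C\nu(v_t)^2/\sqrt\Lambda$. For $W_t=\mathbb E[z_t\otimes z_t]$, we have $\|W_0\|_{\rm HS}=D$ and

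$$\|W_{t+1}\|_{\rm HS}\le\tfrac14\|W_t\|_{\rm HS}+\tfrac94\mathbb E\|\Sigma_t\|_{\rm HS}.$$

By (9), the final vectors $z,z'$ of two independent runs therefore satisfy

$$\mathbb E\langle z,z'\rangle^2=\|W_{t_*}\|_{\rm HS}^2\le C(1+D)^2\lambda,\qquad|\mathbb E\langle z,z'\rangle|\le D/n^2.\tag{10}$$

**Step 5: error and cost.** Given the two runs, the mean of (4) is

$$\langle\mu,v+v'\rangle-\langle v,Av'\rangle=D-\langle v-h,A(v'-h)\rangle .$$

The last inner product differs from $\langle z,z'\rangle$ by at most $2(\|z\|+\|z'\|+1)/n$. By Lemmas 1 and 2, the conditional variance of (4) is at most

$$4\|V_R\|_{\rm op}\Lambda(\nu+\nu')^2+C\nu^2\nu'^2/R\le C\lambda\nu^2\nu'^2.$$

Independence of the runs, (9) and (10) now give

$$|\mathbb E\Delta-D|\le C(1+D)/n,\qquad\operatorname{var}\Delta\le C(1+D)^2\lambda .$$

The average of $\lceil n\lambda^2\rceil$ copies has mean squared error at most $C(1+D)^2/(n\lambda)$.

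By (7), the expansion of $v_{t+1}$ uses only the $Z_i$, the points of $\widetilde\mu_t$, and the atoms of $\widetilde{\mathbb Q}_t$. Its length thus has second moment $O(R^2)$. Since $D\le4\Lambda$, (9) shows that $\mathbb E\|f_t\|$ is polynomial in $n$, and Jensen's inequality bounds the expected solver time by $\widetilde O(R^2)$. Each copy of $\Delta$ therefore has expected cost $\widetilde O(\Lambda^2)$, and the total is $\widetilde O(n+\Lambda^2)$. Stop at $100$ times this bound.

Allow failure probability $0.01$ for each of five events: the preconditioner, the screens, the time limit, the error just bounded, and the error in Proposition 1. Outside these events, $\widetilde D$ is within $C(1+\widehat D)/\sqrt{n\lambda}$ of $\widehat D$. Proposition 1 and $n\lambda\ge1$ then give (a).

**Step 6: part (b).** Replace every thinned mean and every $\widetilde{\mathbb Q}$ by an ordinary average of $R$ draws. Each copy of $\Delta$ now uses $O(R\log n)$ points chosen in advance, and we evaluate $k$ on all pairs of them.

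Step 3 holds with $\omega=1/R$ and $\operatorname{Tr}V_R\le1/R$, so (9) and the bias bound are unchanged. By (2), the conditional variance of (4) is at most $C\Lambda\nu^2\nu'^2/R$. Also $\mathbb E\langle z,z'\rangle^2\le(\mathbb E\|z\|^2)^2$. Hence $\operatorname{var}\Delta\le C(1+D)^2$. Averaging $\lceil n\lambda\rceil$ copies gives the required error with $\widetilde O(n\Lambda)$ evaluations. ∎

## Appendix E. Proof of Theorem 2 (a) and (b)

All our hard instances are supported on distinct points $\pm x_i$. For a probability vector $q$ and labels $r_i\in\{0,1\}$, the measure $\mathbb Q$ gives mass $q_i/2$ to each of $\pm x_i$, and $\mathbb P$ gives them masses $q_i(1\pm r_i/2)/2$. Then $\mu$ is odd and $\Psi$ commutes with reflection, so $h$ is odd. Put $h_i=h(x_i)$ and

$$G_{ij}=\tfrac12\big(k(x_i,x_j)-k(x_i,-x_j)\big)=e^{-(\|x_i\|^2+\|x_j\|^2)/2}\sinh\langle x_i,x_j\rangle .$$

Evaluating $Ah=\mu$ at $x_i$ gives

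$$\lambda h_i=\sum_jq_jG_{ij}(r_j/2-h_j),\qquad D=\tfrac12\sum_iq_ir_ih_i.\tag{11}$$

**Step 1: a sensitive parameter.** In $\mathbb R^3$, take

$$x_1=\sqrt\lambda\,e_1,\qquad x_2=e_1+e_2,\qquad x_3=e_2,\qquad x_4=e_3 .$$

Let $r=(1,0,0,0)$ and $q=(1-2\lambda,\lambda,p\lambda,(1-p)\lambda)$, where $p\in[1/2,3/4]$. We have $G_{13}=0$, and $G_{4j}=0$ for $j\ne4$. Moreover $G_{11}\le\lambda$, $G_{12}\asymp\sqrt\lambda$ and $G_{23}\asymp1$.

Equation (11) for $i=4$ gives $h_4=0$. For $i=3,2,1$ in turn, it gives

$$|h_2|\le C|h_3|,\qquad|1/2-h_1|\le C\sqrt\lambda|h_3|,\qquad|h_1|\le C\sqrt\lambda|h_3|.$$

Thus $\lambda h_3^2\ge c$. Since $\mu$ does not depend on $p$,

$$\frac{dD}{dp}=-\Big\langle h,\frac{d\Psi}{dp}h\Big\rangle=-\lambda(h_3^2-h_4^2)\le-c .$$

An $\epsilon$-accurate estimator therefore distinguishes $p=1/2$ from $p=1/2+C\epsilon$ with probability at least $2/3$. By Pinsker's inequality, the two laws of its observations have Kullback–Leibler divergence at least $2/9$.

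**Step 2: information.** Reveal every sample, except that for a sample in $\{\pm x_3,\pm x_4\}$ we withhold whether its index is $3$ or $4$. The law of the revealed information does not depend on $p$. Given this information, the withheld bits are independent, and each contributes at most $C\epsilon^2$ to the divergence.

There are $2n\lambda$ withheld bits in expectation, so $n\lambda\epsilon^2\ge c$. An estimator making $T$ evaluations touches at most $2T$ samples. It can therefore be simulated with $2T$ samples from each distribution, which gives $T\lambda\epsilon^2\ge c$. This proves (a).

For (b), condition on the queried pairs. Both $x_3$ and $x_4$ are unit vectors orthogonal to $x_1$. A withheld bit can thus affect an answer only if its sample is paired with a different sample in $\{\pm x_2,\pm x_3,\pm x_4\}$. The set of such bits is determined by the revealed information, and its expected size is at most $4T\lambda^2$. Hence $T\lambda^2\epsilon^2\ge c$. ∎

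## Appendix F. Proof of Theorem 2 (c)

We need the following lemma, which is proved at the end of this appendix.

**Lemma 3.** Let $L\ge2$, and let $\eta_1,\dots,\eta_{L-1}$ be independent uniform sign vectors of arbitrary lengths. For matrices $B_i$ with $\|B_i\|_{\rm op}^2\le1/50$, define

$$\mathcal Z(x,y)=\mathbb E\exp\Big(\frac12\sum_{i=1}^L\|B_i(\eta_{i-1},\eta_i)\|^2\Big),\qquad\eta_0=x,\quad\eta_L=y .$$

Then $|\log\mathcal Z(x,y)-\log\mathcal Z(x,-y)|\le2\cdot25^{-L}\|x\|\|y\|$.

We also use a consequence of the Schur product theorem. For symmetric $E$ and positive semidefinite $F$,

$$\|E\circ F\|_{\rm op}\le\|E\|_{\rm op}\max_jF_{jj}.\tag{12}$$

**Step 1: parameters.** For small universal constants $c_1,c_2$, put

$$L=\lceil\log_2\Lambda\rceil,\quad m=10^6L^2,\quad\gamma=\frac{c_1}L,\quad d=\Big\lfloor\frac{\gamma^3e^{-\gamma}\Lambda}{4Lm}\Big\rfloor,\quad S=\Big\lfloor\frac{c_2d}{L^5}\Big\rfloor,\quad N=4Ldm .$$

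For small $\lambda$, we have $N\le\Lambda$, $d\asymp\Lambda/L^6$ and $Sd\asymp\Lambda^2/L^{17}$. Also $\tau=N\lambda e^\gamma/\gamma$ lies in $[\gamma^2/2,\gamma^2]$. We show that $T\le Sd/12$ evaluations do not suffice.

Fix an orthogonal $d\times d$ matrix $H$ whose submatrices with at most $S$ rows and $S$ columns all have norm at most $\rho=1/(400m)$. To see that one exists, take $H$ Haar distributed. For unit vectors $u,w$, we have $\Pr(|\langle u,Hw\rangle|>t)\le2e^{-dt^2/2}$. A union bound over supports and $1/4$-nets bounds the failure probability by $2(9d)^{2S}e^{-d\rho^2/8}$. This is less than one when $c_2$ is small.

**Step 2: a chain carrying a sign.** Let $\sigma$ be a uniform sign, and let $\mathbf1$ be the all-ones $d\times m$ matrix. Independently, draw standard Gaussian $d\times m$ matrices $a_1,\dots,a_L$ and uniform permutations $\pi_0,\dots,\pi_L$ of $\{1,\dots,d\}$. Set

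$$b_0=\mathbf1,\qquad b_i=Ha_i\quad(1\le i\le L),\qquad a_{L+1}=\sigma\mathbf1 .$$

Write $a(j)$ for row $j$ of $a$. For $0\le i\le L$, define an orthogonal map $O_i$ of $\mathbb R^{d\times m}$ as follows. It applies to row $j$ the Householder reflection that exchanges the directions of $b_i(j)$ and $a_{i+1}(\pi_i(j))$, and moves the result to row $\pi_i(j)$. This reflection is unchanged if both vectors change sign.

Let $U=O_LHO_{L-1}\cdots HO_0$. A standard Gaussian vector $g\in\mathbb R^m$ satisfies $\mathbb E(\|g\|-\sqrt m)^2\le2$. Hence $\mathbb E\|O_ib_i-a_{i+1}\|^2\le8d$ in the Frobenius norm. Telescoping gives

$$\mathbb E\|U\mathbf1-\sigma\mathbf1\|\le(L+1)\sqrt{8d}\le0.01\sqrt{dm}.$$

By Markov's inequality, the correlation $\varrho=\langle\mathbf1,U\mathbf1\rangle/(dm)$ satisfies

$$\Pr(\sigma\varrho\ge1/2)\ge0.99.\tag{13}$$

**Step 3: the instance.** List $4L-1$ orthogonal maps: first $L-1$ identities, then $O_0,H,O_1,\dots,H,O_L$, and then $L-1$ identities. Let $K$ be the symmetric block tridiagonal $N\times N$ matrix with identity diagonal blocks, whose $(t+1,t)$ block is $-\frac12$ times the $t$th map.

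Conjugating by the partial products of the maps turns $K$ into $K_*\otimes I$. Here $K_*$ is the $4L\times4L$ tridiagonal matrix with diagonal $1$ and off-diagonal $-\frac12$. Its eigenvalues are $1-\cos(j\pi/(4L+1))$, so $0\prec K\preceq2I$ and $\|K^{-1}\|_{\rm op}\le13L^2$. Its inverse is given by

$$(K_*^{-1})_{tt'}=\frac{2t(4L+1-t')}{4L+1}\qquad(t\le t').$$

Let $r$ equal one on the first and last $L$ blocks, and zero elsewhere. The partial product is $I$ on the first $L$ blocks and $U$ on the last $L$. Therefore

$$r^\top K^{-1}r=\text{const}+2dm\,\Gamma\varrho,\qquad\Gamma=\frac{L^2(L+1)^2}{2(4L+1)}\ge\frac{L^3}8,$$

where the constant is deterministic.

Choose $x_1,\dots,x_N\in\mathbb R^N$ with Gram matrix $\gamma K$, and use the instance of Appendix E with $q_i=1/N$. It belongs to $\mathcal G$. We have $G=\gamma e^{-\gamma}K'$, where $K'=\sinh(\gamma K)/\gamma$ entrywise. The entrywise powers of $K$ are positive semidefinite, and they have norm at most $2$ by (12). Thus $0\preceq K'-K\preceq\gamma^2I$, and

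$$\|(K'+\tau I)^{-1}-K^{-1}\|_{\rm op}\le2\gamma^2(13L^2)^2 .$$

Solving (11) now gives, for a deterministic number $D_0$,

$$D=\frac{\|r\|^2-\tau\,r^\top(K'+\tau I)^{-1}r}{4N}=D_0-\frac{\tau\Gamma}{8L}\varrho+O(c_1^4).$$

The coefficient $\tau\Gamma/(8L)$ is at least $c_1^2/128$. Take $c_1$ small and $\epsilon_0\le c_1^2/512$. By (13), $\sigma(D_0-D)>\epsilon_0$ with probability at least $0.99$. An estimator as in the theorem therefore recovers $\sigma$ with probability at least $0.65$.

**Step 4: a stronger oracle.** Tell the estimator the index $i$ and the sign of each of its samples $\pm x_i$. These labels are independent of the variables in Step 2. Every kernel value has the form $e^{-\gamma\pm\gamma K_{ij}}$, so an evaluation reveals one entry of $K$. Only the entries of the maps $O_i$ are unknown.

Draw independent uniform signs $\eta_{i,j}$ for $1\le i<L$, and set $\eta_{0,j}=1$ and $\eta_{L,j}=\sigma$. A query $(i,j,j')$ returns "no" if $\pi_i(j)\ne j'$. Otherwise it is a *hit*, and it returns

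$$\eta_{i,j}\,\big(b_i(j),\,a_{i+1}(j')\big).$$

The answer determines the corresponding $m\times m$ block of $O_i$. It therefore suffices to consider a deterministic algorithm that makes at most $T$ distinct queries of this kind.

Condition on everything except the permutations. The times of the first $S$ hits then determine the transcript up to the $S$th hit. Any $S$ specified distinct queries are all hits with probability at most $(d-S)^{-S}$. Since $T\le Sd/12$ and $S\le d/2$,

$$\Pr(\text{at least }S\text{ hits})\le\binom TS(d-S)^{-S}\le2^{-S}.$$

Also, all rows of all $a_i$ and $b_i$ have squared norm at most $2m$, except with probability $2Lde^{-m/8}$.

Call a transcript *good* if it has fewer than $S$ hits and all its revealed rows have squared norm at most $2m$. For small $\lambda$, the transcript is good with probability at least $0.99$ under either value of $\sigma$.

**Step 5: the likelihood of a good transcript.** Fix the queries and their pattern of hits. The algorithm produces this pattern exactly when two conditions hold: the permutations are consistent with it, and the revealed vectors lie in a set determined by the algorithm. The permutations are independent of all other variables. Hence, up to a factor that does not depend on $\sigma$, the likelihood of a transcript is the joint density of the revealed Gaussian rows with their indices held fixed.

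Let $\eta_i$ collect the signs of the hits in layer $i$. For $1\le i\le L$, let $W_i$ have as rows the revealed signed rows of $a_i$, followed by those of $b_i$. Their signs are $\eta^{(i)}=(\eta_{i-1},\eta_i)$. Before signing, the $m$ columns of this matrix are independent Gaussian vectors with covariance

$$\begin{pmatrix}I&H_i^\top\\H_i&I\end{pmatrix},$$

where $H_i$ is a submatrix of $H$ with fewer than $S$ rows and columns. The inverse of this covariance is $I+E_i$, with $\|E_i\|_{\rm op}\le2\rho$. The pairs $(a_i,b_i)$ are independent across $i$, so the likelihood is proportional to

$$\mathbb E_\eta\exp\Big(-\frac12\sum_{i=1}^L\eta^{(i)\top}\big(E_i\circ W_iW_i^\top\big)\eta^{(i)}\Big).$$

By (12), $\|E_i\circ W_iW_i^\top\|_{\rm op}\le4\rho m=1/100$. Put

$$B_i=\big(I/100-E_i\circ W_iW_i^\top\big)^{1/2},$$

so that $\|B_i\|_{\rm op}^2\le1/50$. As $\|\eta^{(i)}\|^2$ is constant, the likelihood is proportional to $\mathcal Z(x,\sigma y)$, where $x,y$ are all-ones vectors of length at most $d\le2^L$.

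By Lemma 3, every good transcript has a log-likelihood ratio of absolute value at most $2(2/25)^L\le0.01$. The two laws of the transcript thus differ by at most $0.03$ on every event. No algorithm can then recover $\sigma$ with probability above $0.515$, which contradicts Step 3. ∎

### F.1 Proof of Lemma 3

Split $B_i=(B_i^-,B_i^+)$ according to its two arguments. Use the identity $e^{\|w\|^2/2}=\mathbb Ee^{\langle g,w\rangle}$ for a standard Gaussian vector $g$, and average over the signs. This shows that $\mathcal Z(x,y)$ is a constant multiple of $\int e^{-V(g)}dg$, where $g=(g_1,\dots,g_L)$ and

$$V(g)=\frac{\|g\|^2}2-\langle g_1,B_1^-x\rangle-\langle g_L,B_L^+y\rangle-\sum_{i<L}\sum_j\log\cosh\big(B_i^{+\top}g_i+B_{i+1}^{-\top}g_{i+1}\big)_j .$$

We have $0\le(\log\cosh)''\le1$ and

$$\sum_{i<L}\|B_i^{+\top}g_i+B_{i+1}^{-\top}g_{i+1}\|^2\le\|g\|^2/25 .$$

Therefore $\nabla^2V\succeq I/2$. Each block $\nabla_{g_i}\nabla_{g_{i+1}}V$ has norm at most $1/50$.

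Under the density proportional to $e^{-V}$, the sequence $g_1,\dots,g_L$ is a Markov chain. The Brascamp–Lieb inequality [18] states that $\nabla^2V\succeq I/2$ implies $\operatorname{var}f\le2\mathbb E\|\nabla f\|^2$. It also applies after conditioning on some coordinates. All these laws therefore satisfy

$$|\operatorname{cov}(f,f')|\le2\operatorname{Lip}(f)\operatorname{Lip}(f').$$

Let $f$ be a Lipschitz function of $g_{i+1}$. The derivative of $\mathbb E[f\mid g_i]$ in a unit direction $u$ of $g_i$ is $-\operatorname{cov}(f,\partial_uV\mid g_1,\dots,g_i)$. As a function of the remaining coordinates, $\partial_uV$ is $1/50$-Lipschitz. Hence $\mathbb E[f\mid g_i]$ has Lipschitz constant at most $\operatorname{Lip}(f)/25$. Iterating along the chain gives

$$\big|\operatorname{cov}(\langle g_1,B_1^-x\rangle,\langle g_L,B_L^+y\rangle)\big|\le25^{-L}\|x\|\|y\|.$$

The Hessian does not depend on the boundary vectors, so the same bound holds under the density with boundary vectors $(tx,t'y)$. This covariance is then $\partial_t\partial_{t'}\log\mathcal Z(tx,t'y)$. Integrate over $[-1,1]^2$ and use $\mathcal Z(-x,-y)=\mathcal Z(x,y)$. ∎
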